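\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Flat mixtures for convolution powers of natural exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A natural exponential family (NEF) has an improper mixture with constant density exactly when the reciprocal of its generating density is a Laplace transform. On the half-line this means that some proper mixture has a constant hazard rate. Bar-Lev and Letac found this property in the hyperbolic cosine NEF, where it persists under convolution. We ask which other NEF's on the real line retain it. Assume that the natural parameter interval is bounded, or that the variance function has nonzero, possibly infinite, limits at $\pm\infty$. We prove that if the $n$th convolution power has such a flat mixture for a set of $n$ of positive upper density, then the NEF is normal or is an affine image of a hyperbolic cosine NEF. The half-line behaves differently: there we give an infinite-dimensional class of NEF's all of whose convolution powers have mixtures with constant hazard rate.
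\end{abstract}

\section{Introduction}

Mixing tends to make a hazard rate decrease, and log concavity makes it increase. For a natural exponential family (NEF) the two effects can be compared exactly. Let $s=e^{-b}$ be a locally integrable generating density on $(a,\infty)$, where $a=0$ or $a=-\infty$. Write
$$L(\theta)=e^{k(\theta)}=\int_a^\infty e^{\theta x}s(x)\,dx$$
for its Laplace transform (LT), and suppose that the interior $\Theta$ of $\{L<\infty\}$ is not empty. The NEF consists of the densities $e^{\theta x-k(\theta)}s(x)$, and its variance function (VF) is defined by $V(k'(\theta))=k''(\theta)$. A mixture has the form $sR$, where $R$ is the LT of a positive measure. Bar-Lev and Letac (2010), using the criterion of Glaser (1980), obtain mixtures with increasing hazard rate from the inequality $(\log R)''\le b''$.

This paper is about the case of equality. We say that $s$ has a \textit{flat mixture} if there is a positive measure $\nu$ on $\R$ such that
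\begin{equation}\label{flat}
s(x)\int e^{\theta x}\,\nu(d\theta)=1\quad\text{for almost all }x>a.
\end{equation}
This property depends only on the NEF. For $a=0$ it says that some mixture has a constant hazard rate (see Section 6). For $a=-\infty$ it says that Lebesgue measure is an improper mixture, the end points of $\Theta$ being allowed.

Bar-Lev and Letac prove log concavity of the hyperbolic cosine densities with parameter $\alpha\ge1$ by exhibiting a measure $\nu$ satisfying (\ref{flat}). It is easy to produce a single density with this property: choose $\nu$ and invert its LT. What is remarkable in their example is that all the convolution powers $s_n=s^{*n}$ have it too. We ask how often this happens. Define the \textit{Bayes set}
$$B(s)=\{n\ge1:\ s_n\text{ has a flat mixture}\}.$$
It is the set of sample sizes for which some prior, allowed to depend on $n$, makes the sufficient statistic uniformly distributed. Bayes justified his prior for the binomial model by this uniformity; see Stigler (1982) and Diaconis and Ylvisaker (1979). Let $\mathcal F_\alpha$, $\alpha>0$, denote the hyperbolic cosine NEF of Morris (1982), with $L(\theta)=(\cos\theta)^{-\alpha}$ and $V(m)=\alpha+m^2/\alpha$. Here is the main result.

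\begin{proposition}\label{main}
Let $a=-\infty$, and assume one of the following:
\begin{enumerate}
\item[(i)] $\Theta$ is bounded;
\item[(ii)] the domain of means is $\R$, and $V$ has a limit in $(0,\infty]$ at each of $+\infty$ and $-\infty$.
\end{enumerate}
If $B(s)$ has positive upper density, then the NEF is normal or is an affine image of some $\mathcal F_\alpha$. In the first case $B(s)$ contains every $n\ge1$, and in the second $B(s)=\{n:n\alpha\ge1\}$.
\end{proposition}

Thus, for every other NEF satisfying (i) or (ii), flat mixtures exist only for a set of sample sizes of density zero. Neither symmetry nor infinite divisibility is assumed. We do not know whether (i) and (ii) can be dropped, or whether ``density zero'' can be improved to ``finite''.

Apart from Bar-Lev and Letac (2010), the closest work known to us comes from operator theory. Salinas (1988) asked a question which amounts to this: are the sequences whose reciprocals are Hausdorff moment sequences closed under convolution? Anand and Chavan (2017) gave counterexamples. Proposition \ref{main} concerns the same property for densities on the line, and determines, under (i) or (ii), all the cases where it survives repeated convolution. A related condition is the existence of a dual NEF in the sense of Letac (2022), which asks that the exponential of the Cram\'er rate function be an LT. It is a different condition, since $\mathcal F_1$ has no dual.

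The proof studies the complex zeros of $1/s_n$. They are sums of zeros of $1/s$, and yet only $O(n)$ of them lie within distance $O(n)$ of the origin. In Section 2 we show that, apart from a degenerate case, this confines them to an arithmetic progression. Section 3 treats the classical examples and the last sentence of Proposition \ref{main}. Sections 4 and 5 finish the proof, arriving at the normal and the hyperbolic cosine NEF's respectively. Section 6 deals with the half-line.

\section{A necessary condition for many convolution powers to have flat mixtures}

In Sections 2, 4 and 5 the hypotheses of Proposition \ref{main} are in force and $B(s)$ has positive upper density. Let $n_0=\min B(s)$ and $T=B(s)/n_0$. It is enough to identify the NEF generated by $s_{n_0}$. We therefore rename as $s$ a probability density in that NEF, and for $t\in T$ we write $s_t$ for the density with LT $L^t$. Its VF is $tV(m/t)$, so (i) and (ii) are unaffected. Now $1\in T\subset[1,\infty)$, and there is $\delta\in(0,1)$ such that
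\begin{equation}\label{dens}
\#\big(T\cap(N,2N]\big)\ge4\delta N\quad\text{for arbitrarily large }N.
\end{equation}
The letter $t$ always denotes an element of $T$, and the subscript $1$ is omitted.

The function $R_t=1/s_t=e^{b_t}$ is an LT which is finite on $\R$. Hence $R_t$ is entire, $b_t$ is convex, and
\begin{equation}\label{ridge}
|R_t(z)|\le R_t(\Re z).
\end{equation}
We have $\Theta=(b_t'(-\infty),b_t'(+\infty))$. If $\rho$ is a finite end point of $\Theta$, then $e^{\rho x}s(x)$ is monotone, so $L(\theta)\to\infty$ as $\theta\to\rho$. Since $s>0$ on $\R$, it follows that the domain of means is $\R$ in case (i) as well. Put $\psi=(k')^{-1}$ and $I(m)=m\psi(m)-k(\psi(m))$, so that $I'=\psi$ and $\psi'=1/V$.

We use two standard facts on log concave densities. First, there is an absolute constant $c>0$ such that any such density $f$ with mean $0$ and variance $1$ satisfies
\begin{equation}\label{LV}
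c\le f\le1\quad\text{on }[-c,c]
\end{equation}
(Lov\'asz and Vempala, 2007, Section 5). Second, if log concave densities converge weakly to a normal density, then they converge pointwise (Cule and Samworth, 2010, Proposition 2).

\begin{lemma}\label{count}
For real $m$ we have $b_t'(tm)\to\psi(m)$ as $t\to\infty$. For each $A>0$ there is a constant $C_A$ such that $R_t$ has at most $C_At$ zeros in $|z|\le At$, counted with multiplicity.
\end{lemma}

\begin{proof}
For $\theta=\psi(m)$, the log concave density $e^{\theta x-tk(\theta)}s_t(x)$ has mean $tm$ and variance $tV(m)$. Evaluating it at its mean and using (\ref{LV}), we get
$$b_t(tm)=tI(m)+\tfrac12\log(tV(m))+O(1).$$
So the convex functions $b_t(tm)/t$ converge to $I$, and their derivatives converge to $\psi$. By (\ref{ridge}) and Jensen's formula, the number of zeros in question is at most $(\max_\pm b_t(\pm2At)-b_t(0))/\log2=O(t)$.
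\end{proof}

\begin{lemma}\label{strip}
Condition (ii) holds in all cases. With $\sigma_\pm=1/V(\pm\infty)$, we have $b_t''(x)\to\sigma_\pm/t$ as $x\to\pm\infty$. For each $t$ and $H$, the ratio $|R_t(x+iy)|/R_t(x)$ is bounded away from $0$ for $|y|\le H$ and $|x|$ large.
\end{lemma}

\begin{proof}
It suffices to treat $t=1$. Let $f_m$ be the member of the NEF with mean $m$, translated so as to have mean $0$. Under (i), $b'$ is monotone and bounded, so $b(m+z)+b(m-z)-2b(m)\to0$ for real $z$ as $|m|\to\infty$. Since
$$1\ge\int\sqrt{f_m(z)f_m(-z)}\,dz=f_m(0)\int e^{b(m)-(b(m+z)+b(m-z))/2}\,dz,$$
Fatou's lemma gives $f_m(0)\to0$. By (\ref{LV}), $V(m)\to\infty$. Thus (ii) holds.

Now let $m\to+\infty$, the other end being similar, and put
$$G_m(z)=\frac{f_m(0)}{f_m(z)}=\frac{R(m+z)}{R(m)}e^{-\psi(m)z}.$$
We claim that $G_m(z)\to e^{\sigma_+z^2/2}$ for real $z$. If $V(m)\to v<\infty$, then $\psi(m)\to\infty$ and $k''(\theta)\to v$ as $\theta\to\infty$. The LT of $f_m$ then tends to that of $N(0,v)$, and pointwise convergence of the densities proves the claim. If $V(m)\to\infty$, then by (\ref{LV}) the convex function $\log G_m$ is bounded by an absolute constant on $|z|\le c\sqrt{V(m)}$. It vanishes at $0$, so it tends to $0$ pointwise, as claimed.

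Since $|G_m(z)|\le G_m(\Re z)$, Vitali's theorem makes the convergence locally uniform in $\C$. It remains to note that $b''(m)=(\log G_m)''(0)$ and $|R(m+iy)|/R(m)=|G_m(iy)|$.
\end{proof}

Let $Z_t$ be the set of zeros of $R_t$ in the upper half-plane. The other zeros are their conjugates. By Lemma \ref{strip}, $Z_t$ has finitely many points below each height, and we may shift the line of integration in $\varphi_t(\xi)=\int e^{i\xi x}s_t(x)\,dx$ to any height $H>0$ at which there is no zero. This gives
\begin{equation}\label{exp}
\varphi_t(\xi)=\sum_{z\in Z_t,\ \Im z<H}P_{t,z}(\xi)e^{iz\xi}+O(e^{-H\xi}),\qquad\xi\ge0.
\end{equation}
Here $P_{t,z}$ is a nonzero polynomial, and $1+\deg P_{t,z}$ is the multiplicity of $z$. Let $\Phi_t$ be the formal sum of all the terms $P_{t,z}(\xi)e^{iz\xi}$. An expansion of this type is unique, because its terms can be read from the poles of the continuation of $\int_0^\infty e^{-ix\xi}\varphi_t(\xi)\,d\xi$. Such expansions can also be multiplied. For $t=n/n_0$, the identity $\varphi_t^{n_0}=\varphi^n$ therefore gives $\Phi_t^{n_0}=\Phi^n$.

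Order the group $\G=\C\times\Z$ of pairs $\gamma=(w,l)$ lexicographically by $(\Im w,\Re w,l)$. Call $\Im w$ the height of $\gamma$, and write $X^\gamma=\xi^le^{iw\xi}$. The $\Phi_t$ belong to the field of formal series in the $X^\gamma$ with well-ordered support. In this field, if a series has only positive exponents, then any given exponent occurs in only finitely many of its powers (Neumann, 1949).

Suppose that $Z\ne\emptyset$. Write $\Phi=c_1X^{\gamma_0}(1+g)$, where $\gamma_0=(z_0,l_0)$ and $g$ has positive exponents. An $n_0$th root with leading term $1$ is unique, so
\begin{equation}\label{power}
\Phi_t=c_tX^{t\gamma_0}(1+g)^t=c_tX^{t\gamma_0}\sum_{r\ge0}\binom trg^r,\qquad c_t\ne0.
\end{equation}

The next statement is of the Freiman type: a set with few iterated sums lies in a progression. The difficulty is that terms of (\ref{power}) can cancel. This is the only place where (\ref{dens}) is used.

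\begin{proposition}\label{AP}
If $Z\neq\emptyset$, then one of the following holds.
\begin{enumerate}
\item[(a)] All the $Z_t$ are finite, and there is a horizontal segment $E$ in the upper half-plane with $Z_t\subset tE$ for all $t$.
\item[(b)] There is $d$ with $\Im d>0$ such that, for all $t$, the zeros of $R_t$ are simple and
$$Z_t=\{tz_0+jd:\ j\in S_t\},\qquad0\in S_t\subset\{0,1,2,\ldots\},\qquad\gcd S_1=1.$$
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that all points of $Z$ have the same height. By (\ref{power}) the same is true of $Z_t$, so $\Phi_t$ is a finite sum. Its least and greatest exponents are $t$ times those of $\Phi$, which gives (a). From now on assume that $Z$ has points of different heights. Write $g=c'X^\kappa(1+h)$, where $c'\ne0$, $\kappa>0$ and $h$ has positive exponents.

\textit{Step 1: for each $\gamma\in\G$ there is $C_\gamma$ such that, for $j\ge0$, the exponent $\gamma+j\kappa$ can occur in $g^r$ only if $r\le j+C_\gamma$.} If $\kappa$ has positive height, compare heights. Otherwise only the finitely many exponents of $g$ whose height does not exceed that of $\gamma$ can contribute. For small $\varepsilon>0$, the additive function $\ell(w,l)=\Im w+\varepsilon\Re w+\varepsilon^2l$ is at least $\ell(\kappa)>0$ on these exponents. Hence $r\ell(\kappa)\le\ell(\gamma)+j\ell(\kappa)$.

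\textit{Step 2: the set $\Delta$ of exponents occurring in the series $(1+h)^j$, $j\ge0$, meets finitely many classes modulo $\Z\kappa$.} Let $\gamma\in\Delta$. The coefficient of $X^\gamma$ in $(1+h)^j$ is a nonzero polynomial in $j$, so $\gamma+j\kappa$ occurs in $g^j$ for all large $j$. The polynomials $\binom tr$ are linearly independent. By Step 1, for large $j$ the coefficient of $X^{\gamma+j\kappa}$ in $(1+g)^t$ is therefore a nonzero polynomial in $t$ of degree at most $j+C_\gamma$. If $N$ is large and satisfies (\ref{dens}), and $j\le\delta N$, this polynomial vanishes at no more than half of the points of $T\cap(N,2N]$.

Take $\gamma_1,\ldots,\gamma_K\in\Delta$, distinct modulo $\Z\kappa$. Averaging over $t$, we find for large $N$ some $t\in T\cap(N,2N]$ such that
\begin{equation}\label{many}
\text{at least }K\delta N/3\text{ of the exponents }t\gamma_0+\gamma_r+j\kappa\quad(1\le r\le K,\ 0\le j\le\delta N)\text{ occur in }\Phi_t.
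\end{equation}
For large $N$ their first coordinates have modulus at most $At$, where $A$ depends only on $\gamma_0$ and $\kappa$. The number of exponents of $\Phi_t$ with first coordinate $w$ is at most the multiplicity of the zero $w$. Lemma \ref{count} gives $K\le6C_A/\delta$.

\textit{Step 3: the exponents of $g$ generate a cyclic group.} Let $\G_0$ consist of the elements of $\G$ having a nonzero integer multiple in $\Z\kappa$. The group $\G/\G_0$ is torsion free, so it can be totally ordered. Grade series by this group. By Step 2, $1+h$ has finitely many homogeneous parts. If $e$ is the largest or the smallest of their degrees, then the part of degree $je$ of $(1+h)^j$ is the $j$th power of a nonzero series, and so is nonzero. Step 2 forces $e=0$.

Thus the exponents of $g$ lie in finitely many classes of $\G_0$ modulo $\Z\kappa$. They generate a finitely generated torsion free group of rank one. Let $(d,l)$ be its positive generator. Then $1+g$ is a power series in $X^{(d,l)}$ whose exponents have greatest common divisor $1$. Also $\Im d>0$, since $Z$ has points of different heights.

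\textit{Step 4: $l=l_0=0$.} Write $\kappa=p(d,l)$, and apply (\ref{many}) with $K=1$ and $\gamma_1=0$. We obtain at least $\delta N/3$ distinct zeros $tz_0+jpd$, with multiplicities exceeding the nonnegative integers $tl_0+jpl$. These integers are distinct if $l\ne0$, and they are at least $Nl_0$ if $l=0$. Unless $l=l_0=0$, their sum is at least a constant times $N^2$, contrary to Lemma \ref{count}. Now (b) follows from (\ref{power}).
\end{proof}

Since $b_t''$ is bounded, (\ref{ridge}) shows that $R_t$ has order at most $2$. By Proposition \ref{AP}, its zeros have exponent of convergence at most $1$. Hadamard's theorem then shows that $(R_t'/R_t)'(x)+\sum_w(x-w)^{-2}$ is constant, where $w$ runs over all the zeros with multiplicity. The sum tends to $0$ as $x\to\pm\infty$ along $\R$. By Lemma \ref{strip}, $\sigma_+$ and $\sigma_-$ have a common value $\sigma\ge0$, and
\begin{equation}\label{had}
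\Big(\frac{R_t'}{R_t}\Big)'(x)=\frac\sigma t-\sum_w\frac1{(x-w)^2}.
\end{equation}
We treat $\sigma>0$ in Section 4 and $\sigma=0$ in Section 5.

\section{Examples: NEF's with quadratic or cubic VF's, and the logistic NEF}

\textbf{Example 1:} \textit{The normal and gamma NEF's.} The function $e^{x^2/2v}$ is the LT of a normal law, so the Bayes set of a normal NEF contains every $n\geq 1$. On $(0,\infty)$, the function $x^{1-n\alpha}$ is an LT if and only if $n\alpha\ge1$. This gives the Bayes set of the gamma NEF with shape parameter $\alpha$.

\medskip\noindent
\textbf{Example 2:} \textit{The hyperbolic cosine NEF.} By Bar-Lev and Letac (2010, Proposition 4), the reciprocal of the density with LT $(\cos\theta)^{-\alpha}$ is
$$(\alpha-1)\int_{-\pi/2}^{\pi/2}e^{\theta x}(\cos\theta)^{\alpha-2}\,d\theta\quad(\alpha>1),\qquad2\cosh\frac{\pi x}2\quad(\alpha=1).$$
For $\alpha<1$ the density is not log concave, a fact which they prove and credit to Shanbhag. Flat mixtures on $\R$ are preserved by affine maps. Together with Example 1, this proves the last sentence of Proposition \ref{main}.

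\medskip\noindent
\textbf{Example 3:} \textit{The inverse Gaussian and Ressel NEF's.} The generating densities
$$\frac{\alpha}{\sqrt{2\pi}}x^{-3/2}e^{-\alpha^2/2x}\quad\text{and}\quad\frac{\alpha x^{x+\alpha-1}e^{-x}}{\Gamma(x+\alpha+1)}$$
are both equivalent to $\alpha x^{-3/2}/\sqrt{2\pi}$ at infinity, the second by Stirling's formula. Thus $b(x)\to\infty$ and $b(x)=o(x)$, which is impossible for a convex function. There is no flat mixture for any $\alpha>0$. This answers the question about the reciprocal of the Ressel density raised in Section 5 of Bar-Lev and Letac (2010). It also corrects Proposition 8 of that preprint, in whose proof the term $-(\alpha-1)/x$ of $b''$ should be $-1/x$.

\medskip\noindent
\textbf{Example 4:} \textit{The logistic NEF.} Here $1/s(x)=e^x+2+e^{-x}$ and $\Theta=(-1,1)$, so $1\in B(s)$. However,
$$s_2(x)=\frac{x\coth(x/2)-2}{4\sinh^2(x/2)}$$
vanishes at $x=2iy$ whenever $\tan y=y\ne0$. So $1/s_2$ is not entire, and $2\notin B(s)$. By Proposition \ref{main}, $B(s)$ has density zero.

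\section{The normal NEF}

We return to the setting of Section 2. By the theorem of Marcinkiewicz (1939), an entire LT of finite order without zeros is the exponential of a polynomial of degree at most two. In our situation this can be read from (\ref{had}), and the work consists in excluding zeros.

\begin{proposition}\label{normal}
If $\sigma>0$, then $s$ is a normal density.
\end{proposition}

\begin{proof}
If $Z=\emptyset$, then $b''=\sigma$ by (\ref{had}), and we are done. Suppose that $Z\ne\emptyset$. Since $V$ is bounded, $\Theta=\R$ and $k''$ is bounded. So $L$ is entire of order at most $2$.

Let $E$ be the segment in case (a) of Proposition \ref{AP}, and the half-line $z_0+d[0,\infty)$ in case (b). The open set $D=\C\setminus(E\cup\bar E)$, where $\bar E$ is the conjugate of $E$, is connected and contains $\R$. The functions $\psi_t(m)=(R_t'/R_t)(tm)$ are holomorphic in $D$. If $\eta$ is the distance from $m$ to $E\cup\bar E$, then (\ref{had}) gives
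$$|\psi_t'(m)-\sigma|\le\frac1t\sum_w\frac1{|m-w/t|^2}\le C(\eta^{-1}+\eta^{-2}),$$
with $C$ independent of $t$. Indeed, in case (a) there are $O(t)$ zeros by Lemma \ref{count}, and in case (b) the points $w/t$ of each half-line are at least $|d|/t$ apart. By Lemma \ref{count} and Vitali's theorem, $\psi$ extends holomorphically to $D$, with the same bound for $|\psi'-\sigma|$. Hence $\psi(m)=\sigma m+o(|m|)$ as $m\to\infty$, uniformly in every closed sector which, in case (b), avoids the directions of $d$ and $\bar d$.

The identity $L'(\psi(m))=mL(\psi(m))$ extends from $\R$ to $D$. It implies $(L\circ\psi)'=m\psi'\cdot(L\circ\psi)$, so $L\circ\psi$ has no zeros in $D$. Choose $\varepsilon\in(0,\pi/4)$ so that, in case (b), neither of the rays $\arg\theta=\pi/2\pm\varepsilon$ has the direction of $d$. By Rouch\'e's theorem, each large $\theta$ on these rays equals $\psi(m)$ for some $m=\theta/\sigma+o(|\theta|)$. Thus $L'(\theta)/L(\theta)=\theta/\sigma+o(|\theta|)$ on the two rays, and integration gives
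$$\log|L(\theta)|=-\frac{\cos2\varepsilon}{2\sigma}|\theta|^2+o(|\theta|^2).$$

For every $H>0$, the function $L(\theta)e^{-iH\theta}$ is therefore bounded on both rays. Its order is at most $2$, and the angle between the rays is less than $\pi/2$. By the Phragm\'en--Lindel\"of theorem it is bounded between them. In particular $\varphi(\xi)=L(i\xi)=O(e^{-H\xi})$ for every $H$. By the uniqueness of (\ref{exp}), $Z$ is empty, a contradiction.
\end{proof}

\section{The hyperbolic cosine NEF}

In this section $\sigma=0$. We first show that the progression of zeros is vertical, and then that almost all of its points are occupied when $t$ is large.

\begin{lemma}\label{vertical}
Case (b) of Proposition \ref{AP} holds, $\Theta$ is bounded, and $d$ is purely imaginary.
\end{lemma}

\begin{proof}
Put $U(x)=-\sum_{z\in Z}(x-z)^{-2}$, with multiplicities. By (\ref{had}), $b''=2\Re U$ on $\R$. Each term of $U$ has integral $0$ over $\R$, whereas $\int b''$ is the length $|\Theta|>0$. So $Z$ is infinite and we are in case (b).

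The function $U$ is bounded and holomorphic in $\Im x\le0$, and $U(-iy)=O(1/y)$. The Poisson formula gives
$$y\Re U(-iy)=\frac1{2\pi}\int\frac{y^2b''(v)}{y^2+v^2}\,dv.$$
Since $b''\ge0$, letting $y\to\infty$ shows that $|\Theta|<\infty$. It follows that
$$U(x)=\frac1{2\pi i}\int\frac{b''(v)}{x-v}\,dv,\qquad\Im x<0,$$
because both sides have the same real part and vanish at $-i\infty$. Hence $-d^2rU(-rd)\to d|\Theta|/(2\pi i)$ as $r\to\infty$. On the other hand,
$$-d^2rU(-rd)=\sum_{j\in S_1}\frac r{(r+j+z_0/d)^2}=\sum_{j\in S_1}\frac r{(r+j)^2}+o(1).$$
So $d/i$ is real.
\end{proof}

After a real affine change of variable we may assume that $d=2i$ and $z_0=i\alpha$, with $\alpha>0$. Replacing $s$ by another member of its NEF does not move the zeros, so we may also assume that $\Theta=(-\rho,\rho)$. Hadamard's factorization now reads
\begin{equation}\label{prod}
R_t(x)=R_t(0)\prod_{j\in S_t}\Big(1+\frac{x^2}{y_j^2}\Big),\qquad y_j=t\alpha+2j.
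\end{equation}
There is no factor $e^{\beta x}$, because $\beta$ would be the midpoint of the range $\Theta$ of $b_t'$. By (\ref{power}), applied to the new generating density, there is a formal power series $F$ with $F(0)=1$ such that
\begin{equation}\label{F}
\Phi_t=c_te^{-t\alpha\xi}F^t(-e^{-2\xi}),\qquad F^t(q)=\sum_{j\ge0}a_t(j)q^j,\qquad S_t=\{j:a_t(j)\ne0\}.
\end{equation}

\begin{lemma}\label{disc}
The $a_t(j)$ are real, and $a_t(j)a_t(j+1)\ge0$. Each $F^t$ converges in the unit disc, and $F$ is unbounded there.
\end{lemma}

\begin{proof}
For $j\in S_t$, the coefficient of $e^{-y_j\xi}$ in $\Phi_t$ is $-2\pi$ divided by the derivative at $y_j$ of the real function $y\mapsto R_t(iy)$. These derivatives alternate in sign along $S_t$. In view of the minus sign in the argument of $F^t$ in (\ref{F}), this proves the first assertion.

Fix $t$, and let $x=u+iv$ with $v\in t\alpha+\{1,3,5,\ldots\}$. Each factor of (\ref{prod}) has modulus at least $|1-v^2/y_j^2|$, and the factor $j=0$ has modulus at least $(1+u^2)/y_0^2$. The function $\tau\mapsto\max(0,-\log|1-\tau^{-2}|)$ is integrable on $(0,\infty)$ and monotone on each side of $1$. The points $y_j/v$ are $2/v$ apart and at distance at least $1/v$ from $1$. Comparing a sum with an integral, we get $|s_t(u+iv)|\le Ce^{Cv}/(1+u^2)$. Letting the height $v$ of the contour in (\ref{exp}) tend to infinity, we see that the series $\Phi_t$ converges to $\varphi_t(\xi)$ for $\xi>C$.

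Next, $b_t'(x)=\sum_{j\in S_t}2x/(x^2+y_j^2)$ is bounded in each sector $|\arg x|\le\omega<\pi/2$, and it tends to $\rho$ along the positive axis. By Montel's theorem it tends to $\rho$ uniformly in each such sector. So $\log|s_t(x)|=-\rho\Re x+o(|x|)$ there. For $\xi>0$ write
$$\varphi_t(\xi)=\int_0^\infty e^{i\xi x}s_t(x)\,dx+\int_0^\infty e^{-i\xi x}s_t(x)\,dx,$$
and rotate the two paths to $\arg x=\omega$ and $\arg x=-\omega$ respectively. This continues $\varphi_t$ to $|\arg\xi|<\omega$, and hence to $\Re\xi>0$. The function $e^{t\alpha\xi}\varphi_t(\xi)$ has period $i\pi$ for $\Re\xi>C$, and therefore in the whole half-plane. Thus $F^t$ is holomorphic in the unit disc.

Finally, $\varphi(\xi)=L(i\xi)$ for $\Re\xi>0$ and $|\Im\xi|<\rho$. Letting $\Re\xi\downarrow0$ gives $L(\theta)\le|c_1|\sup|F|$ for $\theta\in\Theta$. Since $L(\theta)\to\infty$ as $\theta\uparrow\rho$, the function $F$ is unbounded.
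\end{proof}

By Lemma \ref{disc}, the sequence $a_t$ can change sign only by passing through $0$. The next lemma shows that such zeros are rare. The saddle point method for coefficients of large powers is classical; see, for instance, Odlyzko and Richmond (1985). For the link between positive coefficients and a maximum modulus on the positive axis, see Bergweiler and Eremenko (2015).

\begin{lemma}\label{gaps}
For each $A>0$, the number of $j\le At$ with $a_t(j)=0$ is $o(t)$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Put $Y(q)=qF'(q)/F(q)$ and $M(\tau)=\log\max_{|q|=e^\tau}|F(q)|$. The function $M$ is convex on $(-\infty,0)$. If $\omega\ne1$ is a root of unity, then $Y(\omega q)\not\equiv Y(q)$. Otherwise we would have $F(\omega q)\equiv F(q)$, contrary to $\gcd S_1=1$.

Call $r\in(0,1)$ \textit{ordinary} if $M$ has a second order Taylor expansion at $\log r$, and the circle $|q|=r$ contains no zero of $Y'$ and no solution of any of the equations $Y(\omega q)=Y(q)$. The first requirement holds almost everywhere by convexity. The second excludes only countably many $r$.

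Fix an ordinary $r$ and put $y=M'(\log r)$. Let $q$ be a point of the circle where $|F|$ is maximal, and put $\beta=qY'(q)\ne0$. Expand the inequality $\log|F(qe^z)|\le M(\log r+\Re z)$ at $z=0$, where it is an equality. We get
$$Y(q)=y,\qquad\Re(\beta z^2)\le M''(\log r)(\Re z)^2\quad\text{for all }z\in\C.$$
The choice $z=i$ gives $\Re\beta\ge0$. If $\Re\beta=0$, the choices $z=1+iv$, $v\in\R$, give $\beta=0$. So $\Re\beta>0$. The maximum points are therefore isolated; call them $q_1,\ldots,q_p$, with corresponding values $\beta_1,\ldots,\beta_p$. Since $Y$ takes the same value at all of them, no ratio of two distinct ones is a root of unity.

Put $\zeta_l=r/q_l$. For fixed $n\ge0$ and $j=\lfloor ty\rfloor+n$, Laplace's method applied to Cauchy's integral over $|q|=r$ gives
$$\sqrt{2\pi t}\;e^{-tM(\log r)}r^ja_t(j)=\sum_{l=1}^pc_{l,t}\zeta_l^n+o(1),\qquad|c_{l,t}|=|\beta_l|^{-1/2},$$
where $c_{l,t}$ does not depend on $n$. So every sequence of $t$ tending to infinity has a subsequence along which the left side converges, for all $n$, to
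$$u(n)=\sum_{l=1}^pc_l\zeta_l^n,\qquad c_l\ne0.$$
The sequence $u$ is real, and $u(n)u(n+1)\ge0$ by Lemma \ref{disc}.

By the Vandermonde determinant, $u$ cannot vanish on a $p$-term arithmetic progression. Szemer\'edi's theorem (1975) says that a subset of $\{0,\ldots,K-1\}$ with no such progression has $o(K)$ elements, uniformly over these subsets. Hence the zeros of $u$ have density zero, and
\begin{equation}\label{eK}
e_K(y):=\limsup_{t\to\infty}\frac1K\#\{0\le n<K:\ a_t(\lfloor ty\rfloor+n)=0\}\longrightarrow0\quad(K\to\infty).
\end{equation}

We must check that the values $y$ obtained in this way cover almost all of $(0,\infty)$. The sequence $u$ is almost periodic. If it took both signs, it would do so in every block of some fixed length. It would then vanish in each of these blocks, which is impossible. So $u$ has constant sign. It is bounded, and the mean value of $u^2$ is $\sum|c_l|^2>0$. Therefore the mean value of $u$ is not $0$, which means that some $\zeta_l$ equals $1$.

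We have shown that $M(\log r)=\log|F(r)|$ for almost all $r$, hence for all $r$. Thus $M$ is analytic, and all but countably many $r$ are ordinary. Moreover $M'(\log r)=Y(r)$ increases strictly from $0$ to $\infty$, since $F$ is unbounded. So (\ref{eK}) holds for all but countably many $y>0$.

Finally, let $\chi_t$ be the indicator of $\{j:a_t(j)=0\}$. For fixed $K$,
$$\frac1t\sum_{j\le At}\chi_t(j)=\int_0^A\frac1K\sum_{n=0}^{K-1}\chi_t(\lfloor ty\rfloor+n)\,dy+O(K/t).$$
By Fatou's lemma, the upper limit of the left side is at most $\int_0^Ae_K(y)\,dy$. This tends to $0$ as $K\to\infty$ by dominated convergence.
\end{proof}

\begin{proposition}\label{hyp}
With the normalization above, $s$ generates $\mathcal F_\alpha$.
\end{proposition}

\begin{proof}
By Lemma \ref{count} and (\ref{prod}),
$$\psi(m)=\lim_{t\to\infty}\frac1t\sum_{j\in S_t}\frac{2m}{m^2+(\alpha+2j/t)^2}.$$
For fixed $m$, the indices $j>At$ contribute $O(1/A)$, uniformly in $t$. By Lemma \ref{gaps} we may therefore replace $S_t$ by the set of all $j\ge0$. This gives
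$$\psi(m)=\int_0^\infty\frac{2m\,dy}{m^2+(\alpha+2y)^2}=\arctan\frac m\alpha.$$
Hence $k'(\theta)=\alpha\tan\theta$ and $L(\theta)=(\cos\theta)^{-\alpha}$.
\end{proof}

Propositions \ref{normal} and \ref{hyp} identify the $n_0$th power of the original LT. Taking its $n_0$th root completes the proof of Proposition \ref{main}.

\section{The noncentral gamma and Kummer type 2 NEF's}

Let now $a=0$. If (\ref{flat}) holds, then for every $\lambda>0$
$$\lambda e^{-\lambda x}=\int e^{(\theta-\lambda)x}s(x)\,\lambda\nu(d\theta),\qquad x>0.$$
Integrating in $x$ shows that $\lambda L(\theta-\lambda)\nu(d\theta)$ is a probability. So the exponential law is a proper mixture of members of the NEF. Conversely, multiplying such a representation by $e^{\lambda x}/\lambda$ gives (\ref{flat}). Thus a flat mixture exists if and only if some mixture has a constant hazard rate.

Proposition \ref{main} produces two of the three absolutely continuous NEF's with quadratic VF. One might expect the half-line to produce only the third, the gamma NEF. This is false.

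\begin{proposition}\label{half}
Let $p\ge1$, $\tau\ge0$, and $c_j\ge0$ with $\sum c_j<\infty$. Then
$$L(-\lambda)=\lambda^{-p}e^{\tau/\lambda}\prod_j\Big(1+\frac{c_j}\lambda\Big),\qquad\lambda>0,$$
is the LT of a positive density $s$ on $(0,\infty)$. For every $n\ge1$, the NEF generated by $s_n$ has a mixture with constant hazard rate.
\end{proposition}

\begin{proof}
This class of LT's is closed under products, so it suffices to treat $n=1$. Write $P(z)=e^{\tau z}\prod(1+c_jz)=\sum p_jz^j$. Termwise inversion gives
$$s(x)=x^{p-1}W(x),\qquad W(x)=\sum_{j\ge0}\frac{p_jx^j}{\Gamma(p+j)}.$$
By a theorem of Laguerre (see Titchmarsh, 1939, Section 8.6), if a polynomial $\sum p_jz^j$ has only negative zeros, then so has $\sum p_jz^j/\Gamma(p+j)$. Hence, when $P$ is a polynomial,
$$\frac1{s(x)}=\Gamma(p)\,x^{1-p}\prod_j\Big(1+\frac x{x_j}\Big)^{-1}\quad\text{with }x_j>0,$$
which is a product of completely monotone functions. In general, the coefficients of the polynomials $(1+\tau z/N)^N\prod_{j\le N}(1+c_jz)$ increase to those of $P$. So $1/s$ is a pointwise limit of completely monotone functions, and is itself completely monotone. Bernstein's theorem gives (\ref{flat}).
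\end{proof}

\noindent\textbf{Two special cases.} Taking all $c_j=0$ gives the noncentral gamma NEF's with shape parameter $p\ge1$. Taking $\tau=0$ and the single factor $c_1=p$ gives the Kummer type 2 NEF generated by $x^{p-1}(1+x)$. For $p=1$ and $n=1$, the mixture with constant hazard rate $\lambda$ is
$$\int_0^\infty(1+x)e^{-(\lambda+u)x}\,\lambda e^{-u}\,du=\lambda e^{-\lambda x}.$$

\section*{References}

\begin{description}
\item Anand, A. and Chavan, S. (2017). Module tensor product of subnormal modules need not be subnormal. \textit{J. Funct. Anal.} \textbf{272}. arXiv:1608.08113.
\item Bar-Lev, S. K. and Letac, G. (2010). Increasing hazard rate of mixtures for natural exponential families. arXiv:1004.4258.
\item Bergweiler, W. and Eremenko, A. (2015). Distribution of zeros of polynomials with positive coefficients. \textit{Ann. Acad. Sci. Fenn. Math.} \textbf{40}.
\item Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \textit{Electron. J. Stat.} \textbf{4}.
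\item Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. \textit{Ann. Statist.} \textbf{7}.
\item Glaser, R. E. (1980). Bathtub and related failure rate characterizations. \textit{J. Amer. Statist. Assoc.} \textbf{75}.
\item Letac, G. (2022). Duality for real and multivariate exponential families. \textit{J. Multivariate Anal.} \textbf{188}. arXiv:2104.05510.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \textit{Random Structures Algorithms} \textbf{30}.
\item Marcinkiewicz, J. (1939). Sur une propri\'et\'e de la loi de Gauss. \textit{Math. Z.} \textbf{44}.
\item Morris, C. N. (1982). Natural exponential families with quadratic variance functions. \textit{Ann. Statist.} \textbf{10}.
\item Neumann, B. H. (1949). On ordered division rings. \textit{Trans. Amer. Math. Soc.} \textbf{66}.
\item Odlyzko, A. M. and Richmond, L. B. (1985). On the unimodality of high convolutions of discrete distributions. \textit{Ann. Probab.} \textbf{13}.
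\item Salinas, N. (1988). Products of kernel functions and module tensor products. \textit{Oper. Theory Adv. Appl.} \textbf{32}.
\item Stigler, S. M. (1982). Thomas Bayes's Bayesian inference. \textit{J. Roy. Statist. Soc. Ser. A} \textbf{145}.
\item Szemer\'edi, E. (1975). On sets of integers containing no $k$ elements in arithmetic progression. \textit{Acta Arith.} \textbf{27}.
\item Titchmarsh, E. C. (1939). \textit{The Theory of Functions}, 2nd ed. Oxford University Press.
\end{description}

\end{document}
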